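# Sharp Data-Dependent Complexity of FISTA on Regular Instances of Ellipsoid Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hough and Vavasis showed that the FISTA residual separates two families of ellipsoids at distance $\delta$ after $O(\delta^{-2})$ iterations, and later obtained $O(\delta^{-1})$ with an averaged residual. We find the sharp exponents for the plain residual on *regular* instances, which satisfy quantitative roundness, strict complementarity and linear independence conditions. These include all pairs of nearby ellipsoids with semi-axes bounded below, and all separable instances near a nondegenerate touching configuration. We count the iterations after which every residual separates, in the worst case over bounded starting points. This number is $\Theta(\delta^{-5/6})$ whenever at least three ellipsoids are active at the optimum. It is $O(\delta^{-1/2})$ when two are active, which is tight if the dimension is at least two and their widths in the separating direction differ by a fixed amount. The constants depend on the number of ellipsoids and the regularity parameter, but not on the dimension. For four equal balls in $\mathbb R^3$ and a suitable start, even the first separating residual takes $\Theta(\delta^{-5/6})$ iterations. For three ellipses and the start $x_0=0$, nonseparating residuals can occur equally late.

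## 1 Introduction

The ellipsoid separation problem (ESP) asks for a hyperplane that strictly separates two finite families of ellipsoids. It models binary classification with uncertain data [10]. Hough and Vavasis [5] apply FISTA [4] to a conic least-squares formulation and stop as soon as the residual encodes a separator. They prove that every residual does so after $O(\delta^{-2})$ iterations, where $\delta$ is the distance between the convex hulls of the families. One of their experiments slides two fixed ellipses toward each other and records the stopping time [5, Figure 3]. We ask how the iteration count grows in that regime, where the gap closes but the shapes do not degenerate.

For regular instances (Definition 2.1), the answer depends on the number $m$ of ellipsoids active at the optimum. From any bounded start, including $x_0=0$, all residuals separate after $O(\delta^{-1/2})$ iterations if $m=2$, and after $O(\delta^{-5/6})$ iterations in general. On *every* regular instance with $m\ge3$ and small $\delta$, some start attains the exponent $5/6$. Moreover, no choice of momentum coefficients in $[0,1]$ beats $\delta^{-1/2}$ from all starts, subject to a condition on the widths when $m=2$.

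The exponents arise as follows. Near contact the objective is quartic along certain slow directions, and FISTA comes within $\sqrt\delta$ of the optimum in about $\delta^{-1/2}$ steps. It then oscillates with amplitude at most of order $\sqrt\delta\,(k\sqrt\delta)^{-3/2}$. Between two curved surfaces, the normal of a separator may be off by $\sqrt\delta$. If $m\ge3$, one of the hulls has a flat piece at the contact, and the tolerance drops to $\delta$. The oscillation reaches that size at $k\approx\delta^{-5/6}$.

The conic formulation of the ESP comes from Jiang, Moursi and Vavasis [7]. The best previous bound we know for FISTA on it is the $O(\delta^{-1})$ bound of Hough and Vavasis [6] for a weighted average of residuals. The bounds of [5, 6] need no regularity and have explicit constants, whereas ours trade these advantages for smaller, sharp exponents. Our proofs use several known ideas. Su, Boyd and Candès [12] derived the differential equation underlying FISTA and its Bessel solutions on quadratics. Aujol, Dossal and Rondepierre [3] obtained the rates $t^{-4}$ and $t^{-3}$ for that equation from flatness and growth conditions. A smooth discrete version appears in [1], and [2] treats FISTA under growth conditions with larger friction. Our Lyapunov functions are of this type, but our objective mixes quadratic and quartic directions and is flat only up to an error. Square-root error bounds for conic systems go back to Sturm [11]. Liang, Fadili and Peyré [8] analyze identification of the active manifold and local oscillation for a fixed problem. We need such estimates uniformly as the optimal multipliers tend to zero.

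Section 2 proves the upper bounds. Sections 2.1 and 2.2 give the algorithm and the assumptions, Sections 2.3–2.5 analyze the iterates, and Section 2.6 obtains the iteration count. Section 3 proves the lower bounds and presents the two examples. One proof is left to the appendix.

Our contribution is to determine how far the exponent in [5] can be lowered on regular instances. The lower bounds concern the plain residual of the iteration (1) below. Except in Theorem 3.6, they use a starting point chosen for the instance.

## 2 Ellipsoid separation near contact

### 2.1 FISTA and its termination test

The ellipsoids are $\{c_i+A_ip:\|p\|\le1\}$ for $i\le j$ and $\{d_i+B_ip:\|p\|\le1\}$ for $i\le l$, with nonsingular $d\times d$ matrices. As in [5], the data are normalized so that the largest norm of a center or matrix is $1$. Let $\delta>0$ be the distance between the convex hulls of the two families.

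Put $n=j+l$, $A_{j+i}=B_i$ and $c_{j+i}=-d_i$, and call $\{1,\dots,j\}$ and $\{j+1,\dots,n\}$ the *classes*. Let $\mathcal C$ be the cone of vectors $x$ whose blocks $x^i=(\lambda_i,p_i)$ satisfy $\|p_i\|\le\lambda_i$. Define

$$\mathcal Ax=\Big(\sum_{i\le j}\lambda_i,\ \sum_{i>j}\lambda_i,\ \sum_i(\lambda_ic_i+A_ip_i)\Big),\qquad b=(1,1,0),\qquad f(x)=\tfrac12\|b-\mathcal Ax\|^2 .$$

With $x_{-1}=x_0$, we minimize $f$ over $\mathcal C$ by

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{proj}_{\mathcal C}\big(y_k-\|\mathcal A\|^{-2}\nabla f(y_k)\big).\tag{1}$$

FISTA takes $\beta_0=0$ and $\beta_k=(\theta_{k-1}-1)/\theta_k$, where $\theta_0=1$ and $\theta_{k}=(1+\sqrt{1+4\theta_{k-1}^2})/2$. Since $\theta_k-\theta_{k-1}=\frac12+O(1/k)$,

$$1-\beta_k=3/k+O(k^{-2}\log(k+1)).\tag{2}$$

For $v=(s,t,w)$, let $\Gamma_i(v)$ be the first coordinate of $(\mathcal A^Tv)^i$ plus the norm of the remaining coordinates. In the first class this is $s$ plus the maximum of $w\cdot y$ over the ellipsoid, and in the second it is $t$ minus the minimum. The hyperplane $w\cdot y=(t-s)/2$ therefore separates if

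$$\Gamma_i(v)<\tfrac12\,b\cdot v\quad\text{for all }i.\tag{3}$$

The algorithm of [5] stops once $v_k=(s_k,t_k,w_k)=b-\mathcal Ax_k$ satisfies (3) or its mirror image. We say that iteration $k$ **fails** if $w_k$ is not the normal of any strictly separating hyperplane, whatever the offset or orientation.

### 2.2 Assumptions on the data

Let $\bar x$ be a minimizer, and write $b-\mathcal A\bar x=\varepsilon v^*$ with $v^*=(s^*,t^*,w^*)$ a unit vector. Then $\delta/3\le\varepsilon\le\delta$. The first inequality is [6, Theorem 3], and the second follows by letting $x$ encode a closest pair of points.

Optimality says that $\sigma:=-\mathcal A^Tv^*\in\mathcal C$ and $\sigma\cdot\bar x=0$. Hence $b\cdot v^*=\varepsilon$ and $w^*\ne0$. Let $I=\{i:\bar x^i\neq0\}$ be the *active* set and $m=|I|$. By complementarity,

$$\bar x=\sum_{i\in I}\bar\lambda_ir_i,\qquad r_i:=(1,u_i)\text{ placed in block }i,\qquad u_i:=A_i^Tw^*/\|A_i^Tw^*\|.$$

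The weights in each class sum to $1+O(\varepsilon)$, so for small $\delta$ both classes meet $I$.

**Definition 2.1.** An instance is *$\vartheta$-regular* if, for some minimizer $\bar x$:

- (R1) all singular values of all $A_i$ are at least $\vartheta$;
- (R2) $\bar\lambda_i\ge\vartheta$ for $i\in I$, and $\Gamma_i(v^*)\le-\vartheta$ for $i\notin I$;
- (R3) $\|\sum_{i\in I}\xi_i\mathcal Ar_i\|\ge\vartheta\|\xi\|$ for all $\xi\in\mathbb R^I$.

For two ellipsoids and $\vartheta,\delta\le\frac12$, conditions (R2) and (R3) are automatic, by the first two coordinates of $\mathcal Ax$.

Call a configuration *touching* if the hulls meet but lie in opposite closed halfspaces. Define $r_i$ using the normal of the bounding hyperplane. Call the configuration *nondegenerate* if the vectors $\mathcal Ar_i$ of the tangent ellipsoids are linearly independent and $b$ is a strictly positive combination of them.

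**Lemma 2.2.** *All separable instances sufficiently near a nondegenerate touching configuration are $\vartheta$-regular for a common $\vartheta>0$. Nondegenerate configurations are dense among touching ones.*

*Proof.* A common point of the hulls is a convex combination of points of ellipsoids, and each point with positive weight lies on every weakly separating hyperplane. Ellipsoids are smooth, so that hyperplane is unique. Along separable instances converging to the configuration, $b\cdot v^*\to0$, so $v^*$ converges to the unit vector encoding this hyperplane. Nontangent ellipsoids thus have $\Gamma_i(v^*)$ bounded away from zero and are inactive. The equation $\sum\bar\lambda_i\mathcal Ar_i=b-\varepsilon v^*$ then gives positive limits for the remaining weights. Conditions (R1) and (R3) follow by continuity.

For density, use Carathéodory's theorem to write $b$ as a positive combination of independent vectors $\mathcal Ar_i$, shrink all other ellipsoids slightly, and renormalize. $\square$

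**Conventions.** From now on the instance is $\vartheta$-regular and $\|x_0\|\le3$. The constants $c,C>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $n$ and $\vartheta$. We assume that $\delta$ is smaller than such a constant. We divide $\mathcal A$ and $b$ by $\|\mathcal A\|\in[1,\sqrt{3n}]$, rescaling $\varepsilon$ and $\sigma$ accordingly. This changes neither the iterates nor the test.

For $i\in I$ we have $\Gamma_i(v^*)=0$. It follows that $|s^*|,|t^*|\le2\|w^*\|$, so $\|w^*\|\ge\frac13$. With $J(\lambda,p)=(\lambda,-p)$, we obtain

$$\sigma^i=\kappa_iJ\bar x^i,\qquad \kappa_i\propto\|A_i^Tw^*\|/\bar\lambda_i,\qquad\kappa_i\asymp1\qquad(i\in I).$$

### 2.3 Growth and flatness of the objective

Call a vector *angular* if its inactive blocks vanish and its active blocks have the form $(0,p_i)$ with $p_i\perp u_i$. Let $P_\angle$ be the projection onto angular vectors, and let $Q$ be $P_\angle$ followed by multiplication of block $i$ by $\kappa_i$. Put $\Lambda\xi=(r_i\cdot\xi)_{i\in I}$, so that $\Lambda Q=0$.

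Let $T$ be the span of the angular vectors and the $r_i$, $i\in I$. Then $T\perp\sigma$. Define

$$N=T\cap\ker\mathcal A,\qquad W=P_NQ|_N,\qquad H=\mathcal AP_T\mathcal A^T|_{(v^*)^\perp},$$

where $P_T$ and $P_N$ are orthogonal projections. The space $N$ consists of the slow directions.

For a point $x$ write $e=x-\bar x$, $\eta=P_Ne$, $q=\sigma\cdot x$ and $\alpha=\varepsilon+q$. Then $q\ge0$ on $\mathcal C$, and

$$b-\mathcal Ax=\alpha v^*+z\ \text{ with }z\perp v^*,\qquad F:=f(x)-f(\bar x)=\varepsilon q+\tfrac12q^2+\tfrac12\|z\|^2 .$$

Let $M$ be the set of $x$ near $\bar x$ whose active blocks lie on the boundaries of their cones and whose inactive blocks vanish. On $M$ we have $\lambda_i-u_i\cdot p_i=\|P_\angle x^i\|^2/(r_i\cdot x)$ for $i\in I$. Thus $M$ is a graph over $T$:

$$(\mathrm{Id}-P_T)e=\Phi(P_Te),\qquad\Phi(0)=0,\quad D\Phi(0)=0,\quad\|D^2\Phi\|\lesssim1.\tag{4}$$

**Lemma 2.3.**

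(i) *$c\,\mathrm{Id}\preceq H\preceq\mathrm{Id}$, and $\Lambda N$ consists of the vectors summing to zero in each class.*

(ii) *For $x\in\mathcal C$, $\|e-\eta\|\lesssim q+\|z\|$.*

(iii) *For $x\in\mathcal C$ with $\|x\|\lesssim1$, $\|e\|^2\lesssim\min\{\sqrt F,\,F/\varepsilon\}$.*

(iv) *All eigenvalues of $W$ are $\asymp1$.*

*Proof.* (i) Fix $i\in I$. If $y\perp w^*$, then $(0,A_i^{-1}y)$ in block $i$ is angular, and its image is a fixed multiple of $(0,0,y)$. Any vector orthogonal to $v^*$ can be brought to this form by subtracting multiples of one $\mathcal Ar_i$ from each class. So $\mathcal A:T\to(v^*)^\perp$ has a bounded right inverse, which gives the bound on $H$. Likewise, any combination of the $r_i$ with zero class sums is completed to an element of $N$ by an angular vector of at most comparable norm. The first two rows of $\mathcal A$ show that zero class sums are necessary.

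(ii) In an active block, the component of $e$ orthogonal to $T$ is proportional to $\sigma^i\cdot x^i$. In an inactive block, $\|x^i\|\lesssim\sigma^i\cdot x^i$ by (R2). Hence $\|(\mathrm{Id}-P_T)e\|\lesssim q$. Now use $\|\mathcal Ae\|\le q+\|z\|$ and

$$P_T-P_N=P_T\mathcal A^TH^{-1}\mathcal AP_T.\tag{5}$$

(iii) For $i\in I$, $\|p_i-\lambda_iu_i\|^2\le2\lambda_i(\lambda_i-u_i\cdot p_i)\lesssim q$. So $e=\sum_I(\lambda_i-\bar\lambda_i)r_i+O(\sqrt q)$. Applying $\mathcal A$ and (R3) gives $\|e\|^2\lesssim q+\|z\|^2$, which implies both bounds.

(iv) For $\xi\in N$, (R3) gives $\|\Lambda\xi\|\lesssim\|P_\angle\xi\|$. Hence $\xi\cdot Q\xi\asymp\|\xi\|^2$. $\square$

The next lemma shows that the objective behaves like a homogeneous quartic, up to errors that FISTA will be able to absorb.

**Lemma 2.4.** *Let $x\in\mathcal C$ with $\|e\|\le c$, let $\nu$ lie in the normal cone of $\mathcal C$ at $x$, and put $g=\nabla f(x)+\nu$ and $\omega=\|g\|+\alpha\|e\|$. Then:*

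(i) *$\|z\|\lesssim\omega$.*

(ii) *$e\cdot g\ge\max\{2F,\ 4F-C\varepsilon\sqrt F\}-C(\|g\|\sqrt F+F\|e\|)$.*

(iii) *If $\|g\|\le c\alpha$, then $x\in M$ and $P_T\nu=\alpha Qe+O(\omega\|e\|)$.*

*Proof.* Since $\nabla f=\alpha\sigma-\mathcal A^Tz$, we have $\nu=-\alpha\sigma+h$ with $h=g+\mathcal A^Tz$. For $i\in I$ the block $x^i$ is nonzero, so $\nu^i=-\mu_iJx^i$ with $\mu_i\ge0$, and $\mu_i=0$ if $x^i$ is interior. Comparing first coordinates gives $\mu_i=\alpha\kappa_i+O(\|h\|+\alpha\|e\|)$. Because $P_TJ\bar x^i=0$,

$$P_Th=P_T\nu=-\sum_I\mu_iP_TJe^i=O((\alpha+\|h\|)\|e\|).\tag{6}$$

Lemma 2.3(i) gives $\|z\|\lesssim\|P_T\mathcal A^Tz\|\le\|g\|+\|P_Th\|$. As $\|e\|$ is small, it follows that $\|z\|+\|h\|\lesssim\omega$. This proves (i) and gives $\mu_i=\alpha\kappa_i+O(\omega)$.

If an inactive block is nonzero, then $\nu^i\cdot x^i=0$ and (R2) force $\alpha\lesssim\omega$. Whether or not this happens,

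$$-\nu\cdot\bar x=\sum_I\frac{\mu_i}{\kappa_i}\,\sigma^i\cdot x^i\ge(\alpha-C\omega)q .$$

Also $e\cdot\nabla f=\alpha q+\|z\|^2$ and $\nu\cdot x=0$. Thus $e\cdot g\ge2\alpha q+\|z\|^2-C\omega q$. The quantity $2\alpha q+\|z\|^2$ is at least $2F$ and equals $4F-2\varepsilon q-\|z\|^2$. Part (ii) follows from $q\le\sqrt{2F}$, $\alpha q\le2F$ and $\|z\|^2\lesssim\omega\sqrt F$.

In (iii) the ratio $\omega/\alpha$ is small. So every $\mu_i$ is positive and every inactive block vanishes. By (4), $-P_TJe^i=P_\angle e^i+O(\|e\|^2)$, and (6) gives the formula. $\square$

### 2.4 Decay of the energy

A subscript $k$ denotes evaluation at $x_k$. Put

$$\Delta_k=x_k-x_{k-1},\quad G_{k+1}=y_k-x_{k+1},\quad E_k=F_k+\tfrac12\|\Delta_k\|^2,\quad\rho_k=(1+k\sqrt\varepsilon)^{-3/2}.$$

The vector $\nu_{k+1}=G_{k+1}-\nabla f(y_k)$ is normal to $\mathcal C$ at $x_{k+1}$. The corresponding subgradient is $g_{k+1}=(\mathrm{Id}-\mathcal A^T\mathcal A)G_{k+1}$, so $\|g_{k+1}\|\le\|G_{k+1}\|$.

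Suppose $x_k\in\mathcal C$. Expand $f$ about $y_k$, and use $\nu_{k+1}\cdot\Delta_{k+1}\ge0$ and $G_{k+1}=\beta_k\Delta_k-\Delta_{k+1}$. This gives

$$2(E_{k+1}-E_k)\le-(1-\beta_k^2)\|\Delta_k\|^2-\big(\|G_{k+1}\|^2-\|\mathcal AG_{k+1}\|^2\big)-\beta_k^2\|\mathcal A\Delta_k\|^2.$$

Hence $E_k$ is nonincreasing for any $\beta_k\in[0,1]$. Set $\tilde E_k=E_k-\frac14\|\mathcal A\Delta_k\|^2\in[E_k/2,E_k]$. Since $\|\mathcal AG_{k+1}\|^2\le2\|\mathcal A\Delta_k\|^2+2\|\mathcal A\Delta_{k+1}\|^2$, for $\beta_k^2\ge\frac34$ we get

$$\tilde E_{k+1}-\tilde E_k\le-\tfrac12(1-\beta_k^2)\|\Delta_k\|^2-\tfrac1{16}\|G_{k+1}\|^2.\tag{7}$$

**Theorem 2.5.** *With the FISTA coefficients:*

(i) *$E_k\lesssim\varepsilon^2\rho_k^2$ for $k\ge\varepsilon^{-1/2}$.*

(ii) *$E_k\lesssim E_\ell(\rho_k/\rho_\ell)^2$ whenever $k\ge\ell$ and $x_\ell\in\mathcal C$.*

(iii) *If $h\asymp\varepsilon$ and scalars $\xi_k$ satisfy $\xi_{k+1}=(1-h)(\xi_k+\beta_k(\xi_k-\xi_{k-1}))$ for $k\ge\ell$, then*

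$$|\xi_k|\lesssim\big(|\xi_\ell|+\varepsilon^{-1/2}|\xi_\ell-\xi_{\ell-1}|\big)\rho_k/\rho_\ell .$$

*Proof.* By [4, Theorem 4.4], $F_k\le2\|e_0\|^2/(k+1)^2$ for $k\ge1$. Since $\|x\|\lesssim\|\mathcal Ax\|$ on $\mathcal C$, the iterates are bounded, and Lemma 2.3(iii) gives $\|e_k\|\lesssim k^{-1/2}$. So Lemma 2.4 and (7) apply for $k\ge C$.

Let $p\in\{3,4\}$, $V_k=e_k\cdot\Delta_k$ and $R_k=\|G_{k+1}\|\sqrt{E_k}+k^{-1/2}E_k$. We have

$$V_{k+1}-\beta_kV_k=\beta_k\Delta_{k+1}\cdot\Delta_k-e_{k+1}\cdot g_{k+1}-\mathcal Ae_{k+1}\cdot\mathcal AG_{k+1}.$$

The last term is $O(R_k)$. Both $\beta_k\Delta_{k+1}\cdot\Delta_k$ and $\|\Delta_{k+1}\|^2$ equal $\|\Delta_k\|^2+O(R_k)$. Therefore (2), (7) and Lemma 2.4(ii) give

$$\begin{aligned}
\tilde E_{k+1}-\tilde E_k&\le-\tfrac3k\|\Delta_k\|^2-\tfrac1{16}\|G_{k+1}\|^2+O(R_k/k),\\
\tilde E_{k+1}&\le F_{k+1}+\tfrac12\|\Delta_k\|^2+O(R_k),\\
V_{k+1}-\beta_kV_k&\le\|\Delta_k\|^2-\tfrac{2p}{6-p}F_{k+1}+O\big(R_k+(p-3)\varepsilon\sqrt{E_k}\big).
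\end{aligned}$$

Multiply these by $k^p$, $(k+1)^p-k^p$ and $(3-\frac p2)(k+1)^{p-1}$, respectively, and add. The terms in $F_{k+1}$ and $\|\Delta_k\|^2$ cancel up to $O(k^{p-2}E_k)$. The error $O(k^{p-1}\|G_{k+1}\|\sqrt{E_k})$ is absorbed by $-k^p\|G_{k+1}\|^2/16$ at the same cost. By (2), $(k+1)^{p-1}\beta_k-k^{p-1}=(p-4)k^{p-2}+O(k^{p-5/2})$. Thus $L_k:=k^p\tilde E_k+(3-\frac p2)k^{p-1}V_k$ satisfies

$$L_{k+1}-L_k\lesssim k^{p-3/2}E_k+\big((4-p)k^{p-2}+k^{p-5/2}\big)|V_k|+(p-3)k^3\varepsilon\sqrt{E_k}.\tag{8}$$

Let $K=\lceil C\varepsilon^{-1/2}\rceil$ with $C$ large. For $k\le K$ take $p=4$. Lemma 2.3(iii) gives $k^3|V_k|\lesssim(k^4E_k)^{3/4}$, so $L_k+C'\asymp k^4E_k+1$ for a constant $C'$. By (8),

$$L_{k+1}-L_k\lesssim(k^{-3/2}+k\varepsilon)(L_k+C').$$

The coefficients have bounded sum over $k\le K$. Hence $E_k\lesssim k^{-4}$ in this range.

For $k\ge K$ take $p=3$. Lemma 2.3(iii) gives $|V_k|\lesssim E_k/\sqrt\varepsilon$, so $L_k\asymp k^3E_k$. By (8),

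$$L_{k+1}-L_k\lesssim(k^{-3/2}+k^{-2}\varepsilon^{-1/2})L_k .$$

The coefficients again have bounded sum, so $k^3E_k\lesssim\ell^3E_\ell$ for $k\ge\ell\ge K$. Together with the monotonicity of $E_k$, this proves (i) and (ii).

The recursion in (iii) is unconstrained FISTA with unit step for $F=h\xi^2/2$. There $E_k$ is monotone, (7) holds, $e\cdot g=2F$ and $|e|^2\lesssim F/\varepsilon$. These are the only facts used in proving (ii), so the same estimate applies and gives (iii). $\square$

### 2.5 From the iterates to the residual

The energy bound does not control $z_k$ precisely enough. We now show that the slow coordinate $\eta_k$ essentially determines it. Put $\hat z=\alpha H^{-1}\mathcal AQe$ and $Z=z-\hat z$.

**Lemma 2.6.** *Let $a>0$, $0\le k_0<k_1\le\infty$, and let $\beta_k\in[0,1]$ be arbitrary. Suppose that $x_{k_0-1},x_{k_0}\in M$, and that $E_k\lesssim(\varepsilon a\rho_k)^2$ and $\|\Delta_k\|\le c\varepsilon$ for $k_0\le k\le k_1$. If $k_0\le k<k_1$ and*

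$$(1-c)^{k-k_0}(\|Z_{k_0}\|+\|Z_{k_0-1}\|)\lesssim\varepsilon^2a\rho_k,$$

*then*

$$\|z_k\|\lesssim\varepsilon^{3/2}a\rho_k,\qquad P_T\mathcal A^Tz_k=\alpha_k(Q-W)\eta_k+O(\varepsilon^2a\rho_k),\tag{9}$$

$$\eta_{k+1}=(\mathrm{Id}-\varepsilon W)\big(\eta_k+\beta_k(\eta_k-\eta_{k-1})\big)+O(\varepsilon^2a\rho_k+\varepsilon^{3/2}a^3\rho_k^3).\tag{10}$$

*The implied constants and the threshold on $\delta$ may depend on an upper bound for $a$, but $c$ does not.*

*Proof.* For $k>k_0$ we have $\|g_k\|\le2c\varepsilon$, so $x_k\in M$ by Lemma 2.4(iii). The energy bound and Lemma 2.3(iii) give

$$\|e_k\|\lesssim\sqrt\varepsilon\,a\rho_k,\qquad\|\Delta_k\|\lesssim\varepsilon a\rho_k,\qquad q_k\lesssim\varepsilon a^2\rho_k^2 .$$

On $M$ we have $q=\sigma\cdot\Phi(P_Te)$, so $|\alpha_k-\alpha_{k-1}|\lesssim\varepsilon^{3/2}$. Hence $\|\hat z_k\|\lesssim\varepsilon^{3/2}a\rho_k$ and $\|\hat z_k-\hat z_{k-1}\|\lesssim\varepsilon^2a\rho_k$.

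The tangential part of $G_{k+1}$ is $P_T\nu_{k+1}-P_T\mathcal A^Tz(y_k)$. Expanding (4) about $P_Te_k$ shows that its normal part is $O(\|e_k\|\|G_{k+1}\|+\|\Delta_k\|^2+\|\Delta_{k+1}\|^2)$. With Lemma 2.4(iii),

$$G_{k+1}=\alpha_{k+1}Qe_{k+1}-P_T\mathcal A^Tz(y_k)+O(\sqrt\varepsilon\|G_{k+1}\|+\varepsilon^2a\rho_k).\tag{11}$$

In particular, $\|G_{k+1}\|\lesssim\varepsilon^{3/2}a\rho_k+\|Z_k\|+\|Z_{k-1}\|$.

The map $z$ is affine, and $z_{k+1}-z(y_k)$ is the projection of $\mathcal AG_{k+1}$ onto $(v^*)^\perp$. Thus $z_{k+1}=(\mathrm{Id}-H)z(y_k)+H\hat z_{k+1}$ up to the error in (11). Subtracting $\hat z_{k+1}$,

$$Z_{k+1}=(\mathrm{Id}-H)\big(Z_k+\beta_k(Z_k-Z_{k-1})\big)+O\big(\varepsilon^2a\rho_k+\sqrt\varepsilon(\|Z_k\|+\|Z_{k-1}\|)\big).$$

For scalars with $\xi^+=(1-h)(\xi+\beta(\xi-\xi^-))$, direct expansion gives

$$(1-h)(\xi^+-\xi)^2+h(\xi^+)^2=(1-h)\big[\beta^2(1-h)(\xi-\xi^-)^2+h\xi^2\big].\tag{12}$$

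Define $S_k^2=(Z_k-Z_{k-1})^T(\mathrm{Id}-H)(Z_k-Z_{k-1})+Z_k^THZ_k$ for $k\ge k_0$, and $S_{k_0-1}=\|Z_{k_0-1}\|$. By Lemma 2.3(i) and (12), $\|Z_k\|\lesssim S_k$ and

$$S_{k+1}\le(1-2c)S_k+C\sqrt\varepsilon(S_k+S_{k-1})+C\varepsilon^2a\rho_k.$$

Since $\rho_{k+1}/\rho_k=1-O(\sqrt\varepsilon)$, induction gives $S_k\lesssim\varepsilon^2a\rho_k+(1-c)^{k-k_0}(S_{k_0}+S_{k_0-1})$.

At the indices in the statement, $Z_k$ and $Z_{k-1}$ are therefore $O(\varepsilon^2a\rho_k)$. Lemma 2.3(ii) gives $e_k=\eta_k+O(\varepsilon a\rho_k)$, and (9) follows from (5). Applying $P_N$ to (11) gives

$$\eta_{k+1}=\eta(y_k)-\alpha_{k+1}W\eta_{k+1}+O(\varepsilon^2a\rho_k).$$

Use $\alpha_{k+1}=\varepsilon+O(\varepsilon a^2\rho_k^2)$ and $\eta_{k+1}-\eta(y_k)=O(\varepsilon^{3/2}a\rho_k)$ to obtain (10). $\square$

### 2.6 Obtaining a data-dependent bound on the number of iterations

**Lemma 2.7.** *Let $v=(s,t,w)=\alpha v^*+z$ with $\alpha\ge\varepsilon$, $z\perp v^*$ and $\|z\|\le c\alpha$. Put $\zeta=P_T\mathcal A^Tz$.*

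(i) *If $\|\Lambda\zeta\|+\|z\|^2/\alpha\le c\varepsilon\alpha$, then (3) holds.*

(ii) *If $w$ is the normal of a separating hyperplane, then $\|P_\angle\zeta\|\lesssim\sqrt\varepsilon\,\alpha$, and entries of $\Lambda\zeta$ in the same class differ by $O(\varepsilon\alpha)$.*

*Proof.* For $i\notin I$, (R2) gives $\Gamma_i(v)<0$. For $i\in I$, expanding the norm about $\alpha\kappa_i\bar\lambda_iu_i$ gives

$$\Gamma_i(v)-r_i\cdot\zeta\asymp\|P_\angle\zeta^i\|^2/\alpha.$$

Also, $b=\varepsilon v^*+\mathcal A\bar x$ gives $b\cdot v=\varepsilon\alpha+\sum_I\bar\lambda_i\,r_i\cdot\zeta$. This proves (i).

For (ii), note that $w^*\cdot(d_1-c_1)\ge\vartheta/3$. So $w\cdot(d_1-c_1)>0$, which fixes the orientation. Separation then says that the two class maxima of $\Gamma_i(v)$ sum to less than $b\cdot v$. Let $\bar\Gamma_i$ be the maximum for the class of $i$, and let $\pi_i=\bar\lambda_i+O(\varepsilon)$ be the weights normalized within each class. Then

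$$\sum_I\pi_i(\bar\Gamma_i-r_i\cdot\zeta)\lesssim\varepsilon\alpha .$$

Each bracket is at least $c\|P_\angle\zeta^i\|^2/\alpha\ge0$, and $\pi_i\gtrsim1$. Both claims follow. $\square$

**Theorem 2.8.** *On a $\vartheta$-regular instance with $\delta\le c$, FISTA from any $\|x_0\|\le3$ satisfies (3) for all $k\ge C\delta^{-5/6}$. If $m=2$, it does so for all $k\ge C\delta^{-1/2}$.*

*Proof.* Let $k_0=\lceil C\varepsilon^{-1/2}\rceil$. For large $C$, Theorem 2.5(i) gives $\|\Delta_k\|\le c\varepsilon$ for $k\ge k_0-2$. Thus $x_{k_0-1},x_{k_0}\in M$ by Lemma 2.4(iii), and Lemma 2.6 with $a=1$ gives (9) for $k\ge2k_0$. Hence

$$\|z_k\|^2/\alpha_k\lesssim\varepsilon^2\rho_k^2,\qquad\|\Lambda\zeta_k\|\lesssim\varepsilon^{3/2}\rho_k.$$

Lemma 2.7(i) applies once $\rho_k\le c\sqrt\varepsilon$, which holds for $k\ge C\varepsilon^{-5/6}$.

If $m=2$, then $\Lambda N=0$. Since also $\Lambda Q=0$, (9) gives $\|\Lambda\zeta_k\|\lesssim\varepsilon^2\rho_k$, and $\rho_k\le c$ suffices. $\square$

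## 3 Lower bounds

The vector $\Lambda W\eta$ sums to zero in each class. So if (9) holds and iteration $k$ does not fail, Lemma 2.7(ii) gives

$$\|\Lambda W\eta_k\|\lesssim\varepsilon,\qquad\|(Q-W)\eta_k\|\le C\sqrt\varepsilon.\tag{13}$$

For sufficiently small $\varepsilon$, the constant in the second inequality is independent of $a$. We construct trajectories that violate (13).

**Lemma 3.1.** *Let $\eta_0\in N$ have norm $a\sqrt\varepsilon$. There is $x_0\in M$ with $\|x_0\|\le3$, $\eta(x_0)=\eta_0$, $\|Z_0\|\lesssim\varepsilon^2a$ and $F_0\lesssim\varepsilon^2a^2$, at which the constrained objective has a subgradient $g_0$ with $\|g_0\|\lesssim\varepsilon^{3/2}a$. The constants may depend on an upper bound for $a$.*

*Proof.* By (4), Lemma 2.3(i) and the inverse function theorem, $(\eta,z)$ are bi-Lipschitz coordinates on $M$ in a neighborhood of $\bar x$ of fixed size. Let $x'$ have coordinates $(\eta_0,0)$, and let $x_0$ have coordinates $(\eta_0,\hat z(x'))$. Then $\|x_0-x'\|\lesssim\varepsilon^{3/2}a$, so $Z_0=\hat z(x')-\hat z(x_0)=O(\varepsilon^2a)$. The bound on $F_0$ follows from $q\lesssim\|e\|^2$, and $\|x_0\|\le3$ follows from $\|\bar x\|\le2+O(\varepsilon)$.

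For $g_0$, use the normal vector with blocks $-\alpha_0\kappa_iJx_0^i$ for $i\in I$ and $-\alpha_0\sigma^i$ otherwise. It gives $\|g_0\|\lesssim\alpha_0\|e_0\|+\|z_0\|$. $\square$

### 3.1 Arbitrary momentum

**Theorem 3.2.** *Consider a $\vartheta$-regular instance with $\delta\le c$. Suppose either that $m\ge3$, or that $I=\{i,i'\}$, $d\ge2$ and*

$$\big|\,\|A_i^Tw^*\|-\|A_{i'}^Tw^*\|\,\big|\ge\vartheta\|w^*\|.$$

*Then there is $x_0\in\mathcal C$ with $\|x_0\|\le3$ such that, for every sequence $\beta_k\in[0,1]$, all iterations $k\le c\delta^{-1/2}$ of (1) fail.*

*Proof.* We first find a nonzero $\xi\in N$ with $\|(Q-W)\xi\|\gtrsim\|\xi\|$. If $m\ge3$, choose an active $i$ whose class contains another active index. The proof of Lemma 2.3(i) gives $\xi'\in N$ with $r_i\cdot\xi'=1$ and $\|\xi'\|\lesssim1$. Take $\xi=W^{-1}\xi'$, so that $r_i\cdot(Q-W)\xi=-1$.

If $m=2$, then $N$ is angular and has dimension $d-1$. Any nonzero $\xi\in N$ works, because $\mathcal A(Q-W)\xi=(\kappa_i-\kappa_{i'})\mathcal A\xi^i$, where $|\kappa_i-\kappa_{i'}|\gtrsim1$ and $\|\mathcal A\xi^i\|\asymp\|\xi\|$.

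Apply Lemma 3.1 with $\eta_0$ parallel to $\xi$. Choose the constant $a$ so large that $\|(Q-W)\eta_0\|\ge2C\sqrt\varepsilon$, with $C$ from (13). Monotonicity of $E_k$ and convexity give

$$\tfrac12\|\Delta_k\|^2\le F_0-F_k\le\|g_0\|\sum_{\ell\le k}\|\Delta_\ell\|,$$

and hence $\|\Delta_k\|\le2k\|g_0\|$. For $k\le c'\varepsilon^{-1/2}$ this yields $\|\Delta_k\|\lesssim c'\varepsilon$ and $\|\eta_k-\eta_0\|\lesssim c'^2\sqrt\varepsilon$. In this range $\rho_k\asymp1$ and $E_k\le F_0$. For small $c'$, Lemma 2.6 therefore applies from $k_0=0$, and the second inequality in (13) is violated throughout. $\square$

The theorem covers adaptive restarts, and it is sharp up to a logarithm by the standard restart argument (see [9]). Indeed, restart FISTA every $\lceil C\delta^{-1/2}\rceil$ steps. By Lemma 2.3(iii) and the bound from [4] used above, every cycle after the first halves $F$. After $O(\log(1/\delta))$ cycles we have $\|z\|\le c\varepsilon^2$, and (3) holds.

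### 3.2 Three or more active ellipsoids

Let $\varphi(\tau)=2J_1(\tau)/\tau$, where $J_1$ is the Bessel function. We use the following classical facts [13]. The function $\varphi$ is even and entire, $\varphi(0)=1$, and $\varphi''+3\varphi'/\tau+\varphi=0$. It and its first three derivatives are $O((1+|\tau|)^{-3/2})$. Finally,

$$\varphi(\tau)=\sqrt{8/\pi}\;\tau^{-3/2}\big(\cos(\tau-3\pi/4)+O(1/\tau)\big).\tag{14}$$

**Lemma 3.3.** *Let $a\le1$ and $0\le\ell\le\varepsilon^{-1/3}$. Suppose that FISTA satisfies (10) for $k\ge\ell$, with $\|\eta_\ell\|\lesssim a\sqrt\varepsilon$ and $\|\eta_\ell-\eta_{\ell-1}\|\lesssim a\varepsilon^{7/6}$. Then*

$$\big\|\eta_k-\varphi(k\sqrt{\varepsilon W})\eta_\ell\big\|\lesssim(a^2+\varepsilon^{1/6})\,a\sqrt\varepsilon\,\rho_k\qquad(\ell\le k\le\varepsilon^{-5/6}).$$

*Proof.* Let $h\asymp\varepsilon$ and $\varphi_k=\varphi(k\sqrt h)$. Taylor expansion gives

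$$\varphi_{k+1}-2\varphi_k+\varphi_{k-1}=h\varphi''(k\sqrt h)+O(h^{3/2}\rho_k),\qquad\varphi_k-\varphi_{k-1}=\sqrt h\,\varphi'(k\sqrt h)+O(h\rho_k).$$

Also $|\varphi'(k\sqrt h)|\lesssim k\sqrt h\,\rho_k$. By (2) and the differential equation, $\varphi_k$ satisfies the recursion in Theorem 2.5(iii) with error

$$O\Big(\rho_k\Big[\varepsilon^{3/2}+\varepsilon\,\frac{\log(k+2)}{k+1}\Big]\Big).$$

At time $\ell$, the two sequences in the statement differ by $O(a\varepsilon^{5/6})$, and their increments differ by $O(a\varepsilon^{7/6})$. Diagonalize $W$ and apply Theorem 2.5(iii) to this initial discrepancy and to each later error. The difference at time $k$, divided by $a\sqrt\varepsilon\rho_k$, is at most a constant times

$$\varepsilon^{1/6}+\sum_{i<k}\Big(\varepsilon+\sqrt\varepsilon\,a^2\rho_i^2+\sqrt\varepsilon\,\frac{\log(i+2)}{i+1}\Big)\lesssim\varepsilon^{1/6}+a^2.\qquad\square$$

If $a$ is a small constant and $x_0$ comes from Lemma 3.1, then Theorem 2.5(ii) verifies the hypotheses of Lemma 2.6 with $k_0=0$ and $k_1=\infty$. So (9) and (10) hold for all $k$, and Lemma 3.3 applies with $\ell=0$.

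**Theorem 3.4.** *On every $\vartheta$-regular instance with $m\ge3$ and $\delta\le c$, there is $x_0\in\mathcal C$ with $\|x_0\|\le3$ from which FISTA fails at some iteration $k\ge c\delta^{-5/6}$.*

*Proof.* Choose $i$ as in the proof of Theorem 3.2 and put $\xi=WP_Nr_i$, so that $\|\xi\|\asymp1$. Let $K=c'\varepsilon^{-5/6}$. By (14), the average of $\varphi(k\sqrt{\varepsilon h})^2$ over integers $k\in[K,2K]$ is $\asymp\rho_K^2$, uniformly for $h\asymp1$. By Lemma 2.3(iv), some such $k$ satisfies $\|\varphi(k\sqrt{\varepsilon W})\xi\|\gtrsim\rho_k$.

Apply Lemma 3.1 with $\eta_0$ parallel to $\varphi(k\sqrt{\varepsilon W})\xi$. For a small constant $a$, Lemma 3.3 gives

$$|r_i\cdot W\eta_k|=|\xi\cdot\eta_k|\gtrsim a\sqrt\varepsilon\,\rho_k\gtrsim a(c')^{-3/2}\varepsilon.$$

For small $c'$ this violates (13). $\square$

### 3.3 An example in which every early iteration fails

An oscillating residual might pass the test well before its last failure. The next example prevents this by using two oscillations, with frequency ratio $2:1$, that never vanish together.

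**Theorem 3.5.** *Take four balls of radius $r$ in $\mathbb R^3$, with centers $(\pm4r,0,-r-\delta/2)$ in the first class and $(0,\pm r,r+\delta/2)$ in the second, where $r$ is fixed by the normalization. For all small $\delta$ there is $x_0\in\mathcal C$ with $\|x_0\|\le3$ from which FISTA fails at every iteration $k\le c\delta^{-5/6}$. Its stopping time is thus $\Theta(\delta^{-5/6})$, with absolute constants.*

*Proof.* The configuration at $\delta=0$ is nondegenerate, so Lemma 2.2 gives regularity with $m=4$. The minimizer is unique by Lemma 2.3(iii). By reflection symmetry, $w^*$ is vertical and the weights agree within each class. The equations $v^*\cdot\mathcal Ar_i=0$ give $s^*=t^*$. So all four weights agree, and $Q=\kappa P_\angle$ for a scalar $\kappa\asymp1$.

Number the balls in the order listed, with plus signs first. Let $X$ and $Y$ be the angular vectors with $p_i=(1,0,0)$ and $p_i=(0,1,0)$, respectively, in all four blocks. Then

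$$\psi_1=r_1-r_2-2X,\qquad\psi_2=r_3-r_4+\tfrac12Y$$

lie in $N$, and

$$(Q-\tfrac45\kappa)\psi_1=-\tfrac25\kappa\big[X+2(r_1-r_2)\big],\qquad(Q-\tfrac15\kappa)\psi_2=\tfrac25\kappa\big[Y-\tfrac12(r_3-r_4)\big].$$

The brackets are multiples of the projections onto $T$ of the two horizontal rows of $\mathcal A$, so they are orthogonal to $N$. Hence $W\psi_1=\frac45\kappa\psi_1$ and $W\psi_2=\frac15\kappa\psi_2$.

Apply Lemma 3.1 with $\eta_0$ parallel to $\psi_1+\psi_2$. Since $\Lambda\psi_1$ and $\Lambda\psi_2$ have disjoint supports,

$$\|\Lambda W\varphi(k\sqrt{\varepsilon W})\eta_0\|\gtrsim a\sqrt\varepsilon\,\big(|\varphi(\tau)|+|\varphi(2\tau)|\big),\qquad\tau=k\sqrt{\varepsilon\kappa/5}.$$

We claim that $|\varphi(\tau)|+|\varphi(2\tau)|\gtrsim(1+\tau)^{-3/2}$ for all $\tau\ge0$. For large $\tau$ this follows from (14), because $\cos(\tau-3\pi/4)$ and $\cos(2\tau-3\pi/4)$ have no common zero. It remains to exclude common zeros of $\varphi(\tau)$ and $\varphi(2\tau)$.

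The function $\sqrt\tau J_1(\tau)$ solves $y''+(1-\frac3{4\tau^2})y=0$. By Sturm comparison, consecutive positive zeros $\tau_i$ of $J_1$ are more than $\pi$ apart. So $\tau_i-i\pi$ increases from $\tau_1-\pi=0.69\ldots$ to its limit $\pi/4$. Modulo $\pi$, every zero lies in $(0.6,\pi/4)$ and its double lies in $(1.2,\pi/2)$. This proves the claim.

For a small constant $a$, Lemma 3.3 now gives $\|\Lambda W\eta_k\|\gtrsim a\sqrt\varepsilon\rho_k$ for all $k\le\varepsilon^{-5/6}$. This violates (13) for $k\le c\varepsilon^{-5/6}$. Theorem 2.8 supplies the upper bound. $\square$

### 3.4 Starting from the origin

The exponent $5/6$ in Theorem 2.8 remains sharp when the start is fixed at $x_0=0$, as it is in [6].

**Theorem 3.6.** *There are $\vartheta,c>0$ and $\vartheta$-regular instances of three ellipses in the plane, with $\delta\to0$, on which FISTA from $x_0=0$ fails at some iteration $k\ge c\delta^{-5/6}$.*

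*Proof.* See Appendix A. $\square$

## 4 Conclusion

On regular instances, the exponent $2$ in [5] can be lowered to $5/6$ without changing the algorithm, and to $1/2$ when only two ellipsoids are active. Both are below the exponent $1$ known for the averaged residual. For guarantees that cover all bounded starts and all later iterates, $5/6$ is optimal on every regular instance with $m\ge3$, and $1/2$ is optimal under the width condition of Theorem 3.2.

Two questions remain. We have not tracked the dependence of the constants on $n$ and $\vartheta$, which determines how small $\delta$ must be for these rates to appear. Also, the first stopping time from $x_0=0$ is open when $m\ge3$. Theorem 3.5 suggests that it depends on arithmetic relations among the square roots of the eigenvalues of $W$.

## A Proof of Theorem 3.6

### A.1 The instance

Fix a small constant $\gamma>0$, then a small constant $a>0$, and let $\delta\to0$. Put $\chi=a\sqrt\delta$, $\gamma_1=\gamma(\chi+1)$ and $\gamma_2=\gamma(\chi-1)$. Take

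$$c_i=(\gamma_i,-1-\delta),\quad A_i=\begin{pmatrix}1&\gamma_i\\0&1\end{pmatrix}\quad(i=1,2),\qquad d_1=(0,1),\quad B_1=\mathrm{Id}.$$

The gap is $\delta$, and normalization changes it by a factor of at most $2$.

Write $p_i=(p_i',p_i'')$ and let $r_i=(1,0,1)$ in block $i$. Up to a common factor of order one, the horizontal and vertical coordinates of $\mathcal Ax$ are

$$\sum_ip_i'+\gamma(r_1-r_2)\cdot x+\gamma\chi(r_1+r_2)\cdot x,\qquad-\sum_i(\lambda_i-p_i'')-\delta(\lambda_1+\lambda_2).$$

Minimizing without the horizontal row gives $p_i=(0,\lambda_i)$ and determines only the class sums. The split $\bar\lambda_1:\bar\lambda_2=(1-\chi):(1+\chi)$ then makes the horizontal row vanish, so it is optimal. Thus $m=3$, conditions (R1) and (R2) hold with an absolute constant, and (R3) holds with $\vartheta\asymp\gamma$.

Let $\xi=(p_1',p_2',p_3',\frac12(r_1-r_2)\cdot x)$. These are orthonormal coordinates on a subspace that contains $N$. Within it, $N=h^\perp$, where $h\propto(1,1,1,2\gamma)$ is the restriction of the horizontal row. The other rows vanish on this subspace. At $\bar x$ the coordinates are $\bar\xi=(0,0,0,-\chi(1+o(1)))$, and $\eta=P_N(\xi-\bar\xi)$.

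### A.2 The initial phase

In this subsection all constants are independent of $\gamma$ and $a$. This is legitimate because Lemma 2.3(i)–(ii), Lemma 2.4 and (7) do not use (R3). Let $K_0=\lfloor\varepsilon^{-1/3}\rfloor$. We prove by induction that

$$\|\xi_k\|+k^2\|\xi_k-\xi_{k-1}\|\le C\gamma\chi\qquad(k\le K_0).\tag{15}$$

With the horizontal row deleted and the step size unchanged, the iterates from $0$ have $\xi_k=0$ by symmetry. Along those iterates the horizontal row is $O(\gamma\chi)$. Since projection is nonexpansive, (15) holds for any bounded number of steps.

Now assume that the left side of (15) is at most $\chi$ up to time $k$. For $\ell\le k$ beyond an absolute constant, $\|e_\ell\|\lesssim\|\eta_\ell\|+\sqrt{F_\ell}\lesssim\chi+1/\ell$ is small, so Lemma 2.4 applies. We claim that

$$F_\ell+\|e_\ell-\eta_\ell\|^2\lesssim\|g_\ell\|^2+\chi^2\varepsilon.$$

If $\|g_\ell\|>c\alpha_\ell$, then $\alpha_\ell+\|z_\ell\|\lesssim\|g_\ell\|$, which suffices. Otherwise $x_\ell\in M$, so $q_\ell\lesssim\|e_\ell\|^2$. Lemmas 2.3(ii) and 2.4(i) then give $\|e_\ell\|\lesssim\chi+\|g_\ell\|$ and $\|z_\ell\|\lesssim\|g_\ell\|+\chi\sqrt\varepsilon$. The claim follows in this case too.

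Since $\|\eta_\ell-\eta_{\ell-1}\|\le\chi\ell^{-2}$, the claim and (7) give

$$\tilde E_\ell\lesssim\|G_\ell\|^2+\|G_{\ell-1}\|^2+\chi^2(\ell^{-4}+\varepsilon)\lesssim\tilde E_{\ell-2}-\tilde E_\ell+\chi^2(\ell^{-4}+\varepsilon).$$

Solving this recursion,

$$E_\ell\lesssim(1-c)^\ell+\chi^2(\ell^{-4}+\varepsilon).\tag{16}$$

As $\ell\le\varepsilon^{-1/3}$, both $\sqrt{E_\ell}$ and $\|\nu_{\ell+1}\|\lesssim\sqrt{E_\ell}+\varepsilon$ are $O(\ell^{-3})$.

Because $r_1+r_2\perp N$, Lemma 2.3(ii) gives $(r_1+r_2)\cdot(y_\ell-\bar x)=O(\sqrt{E_\ell})$. The $\xi$-coordinates of $\nu_{\ell+1}$ are $O(\|\nu_{\ell+1}\|\|\xi_{\ell+1}\|)$, since $\nu^i=-\mu_iJx^i$ and $\lambda_i-p_i''=O(p_i'^2)$ whenever $\mu_i>0$. Hence, for a fixed multiple $\xi^\circ=O(\gamma\chi)$ of $h$,

$$\xi_{\ell+1}-\xi^\circ=(\mathrm{Id}-hh^T)\big(\xi(y_\ell)-\xi^\circ\big)+O\big(\ell^{-3}(\gamma\chi+\|\xi_{\ell+1}\|)\big).$$

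In this linear recursion, a unit error at step $\ell$ changes the increment at a later step $k$ by $O((\ell/k)^3)$, and therefore changes the position by $O(\ell)$. On $h^\perp$ this follows from (2), and along $h$ it follows from (12). Since $\sum\ell^{-2}<\infty$, Gronwall's inequality gives $\|\xi_\ell\|\lesssim\gamma\chi$ for $\ell\le k+1$. The increment at $k+1$ is then

$$O\Big(\gamma\chi\sum_{\ell\le k}(\ell/k)^3\ell^{-3}\Big)=O(\gamma\chi k^{-2}).$$

For small $\gamma$ this closes the induction.

### A.3 The oscillating phase

The three-dimensional space $N$ contains a two-dimensional angular subspace, and also a unit vector with angular part $O(\gamma)$. So two eigenvalues of $W$ exceed an absolute constant, and the third is $O(\gamma^2)$. A unit eigenvector for the third has the form $\psi=\frac12(r_1-r_2)+O(\gamma)$. By (15), $|\psi\cdot\eta_{K_0}|\ge\chi/2$ for small $\gamma$. Fix such a $\gamma$, and let constants depend on it from now on.

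By (16) and Theorem 2.5(ii), $E_k\lesssim(\varepsilon a\rho_k)^2$ for $k\ge K_0/3$. For small $a$, Lemmas 2.4(iii) and 2.6 apply from $k_0=\lfloor K_0/2\rfloor$ and give (9) and (10) for $k\ge K_0$. By (15), Lemma 3.3 applies with $\ell=K_0$.

The quantity $r_1\cdot W\varphi(k\sqrt{\varepsilon W})\eta_{K_0}$ is a sum of three Bessel terms with coefficients $O(\chi)$. The term belonging to $\psi$ has a coefficient of size $\gtrsim\chi$, and its frequency is separated from the other two. Let $K=c'\varepsilon^{-5/6}$. By (14), its products with the other terms average to $o(\chi^2\rho_K^2)$ over $k\in[K,2K]$. The mean square of the sum is therefore $\gtrsim\chi^2\rho_K^2$.

For small $a$, Lemma 3.3 now gives some $k\in[K,2K]$ with $|r_1\cdot W\eta_k|\gtrsim a\sqrt\varepsilon\rho_k$. For small $c'$ this violates (13), so iteration $k$ fails. $\square$
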